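# A Sharp Constraint Tolerance Condition for Successive Quadratic Programming on Analytic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the linearized constraints of a successive quadratic programming (SQP) method are inconsistent, Cuthrell and Biegler relax them by 1.01 times their least infeasibility. We show that no fixed factor is large enough. On a two-variable problem with redundant constraints, the iterates miss the solution from an open set of starting points, for all stepsizes in (0,1] and all Hessian approximations within given positive definite bounds.

We then determine how much relaxation is needed for real analytic problems. Let the tolerance be θ(ν)ν, where ν is the constraint violation and θ ≤ 1/8 is positive and nondecreasing. Stepsizes giving convergence from all nearby infeasible points exist at every strict local minimizer of every equality constrained problem if and only if ∫₀¹ θ(t) dt/t = ∞ and θ dominates every positive power of t near zero. No constraint qualification, multiplier or second order condition is assumed.

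A line search realizes this convergence, and it handles inequalities when ν is replaced by a running upper bound. For constant θ, every run with consistent subproblems and bounded iterates and directions has finite length. Its limit satisfies the complementary approximate Kuhn-Tucker conditions.

## 1. INTRODUCTION

Consider the problem

$$\text{(1.1)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^k$ are real analytic. The SQP methods of Han (1977) and Powell (1978) repeat two steps:

1) Minimize a convex quadratic model subject to the constraints linearized at $x^i$. This quadratic program (QP) gives a direction $d^i$.

2) Choose $\lambda_i\in(0,1]$ and set $x^{i+1}=x^i+\lambda_i d^i$.

Step 1) fails when the linearization is inconsistent. Powell (1978) scaled the violated constraint values by an additional variable, and variants of his device remain in use (Joshy and Hwang, 2025). Cuthrell and Biegler (1983, Section 5B) judged another device to be safer. They solve the QP again with a constraint tolerance of 1.01 times the least linearized infeasibility.

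Their convergence theorem assumes the Mangasarian-Fromovitz constraint qualification (MFCQ). Near a feasible point satisfying MFCQ, however, the QP is consistent and the device is never used. This paper asks what the device achieves near other feasible points, and whether a different tolerance would make the qualification unnecessary.

Later work leaves this question open. Burke and Han (1989) use the least infeasibility attainable within a ball. Burke (1989) and Facchinei et al. (2021) combine that quantity with the current violation. Without a qualification, their results allow a feasible accumulation point to be merely a Fritz John point. If the equations are redundant, every feasible point is one.

Stabilized SQP (Wright, 1998; Hager, 1999) converges rapidly on degenerate problems, but must start near a multiplier satisfying a second order condition. Andreani, Martínez and Svaiter (2010) introduced an optimality condition that needs no qualification, and established it for feasible accumulation points of an augmented Lagrangian method under a Łojasiewicz-type assumption.

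The closest convergence results are those of Bolte and Pauwels (2016). They prove convergence of the whole sequence for several SQP methods on tame problems, under qualifications of Mangasarian-Fromovitz type. Bolte, Hochart and Pauwels (2018) recover such qualifications by a fixed perturbation of the constraints, which changes the problem being solved.

Section 2 explains why a fixed multiple of the least infeasibility prevents progress. Section 3 proves a gradient inequality for the Kuhn-Tucker residual that needs no qualification. Section 4 uses it to analyze an algorithm, obtaining convergence of the whole sequence for a constant relative tolerance under consistency and boundedness assumptions. Section 5 gives the matching lower bounds, including the exact tolerance condition for equality constraints (Theorem 5.2).

## 2. RELAXED QUADRATIC PROGRAMS

Write $c=(g,h,-h)$, so that the constraints read $c(x)\le0$. Unmarked norms are Euclidean. Define the violation, the linearized violation and the least linearized infeasibility by

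$$\nu(x)=\max_j c_j(x)_+,\qquad \ell(x,d)=\max_j\,[c_j(x)+\nabla c_j(x)^Td]_+,\qquad \mu(x)=\min_d\ell(x,d).$$

The QP with tolerance $\tau\ge0$ is

$$Q(x,B,\tau):\qquad \min_d\ q(d)=\nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad c_j(x)+\nabla c_j(x)^Td\le\tau\ \text{ for all }j.$$

It is consistent exactly when $\tau\ge\mu(x)$. Throughout, the matrices are symmetric and satisfy

$$\text{(2.1)}\qquad \beta^{-1}I\preceq B\preceq\beta I$$

for a fixed $\beta\ge1$. They are otherwise arbitrary.

Whichever $\ell_p$ norm measures the least infeasibility, the rule of Cuthrell and Biegler satisfies

$$\text{(2.2)}\qquad \mu(x)\le\tau\le\omega\,\mu(x)$$

for a constant $\omega\ge1$.

To see the effect of (2.2), start with regular equations $e(x)=0$ and append their products with the variables:

$$\text{(2.3)}\qquad e_j(x)=0,\qquad x_l\,e_j(x)=0\qquad\text{for all }j,l.$$

The feasible set is unchanged. Such products are familiar from reformulation techniques in global optimization (Sherali and Adams, 1999).

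**Theorem 2.1**

Let the constraints be (2.3), where $e(\bar x)=0$ and the gradients $\nabla e_j(\bar x)$ are linearly independent. There is a constant $C$ such that, for each $\omega\ge1$, the following hold in some neighborhood $U$ of $\bar x$.

a) The linearization is inconsistent at every infeasible point of $U$.

b) Every run from $x^0\in U$ that obeys (2.2) has length at most $C\omega\,\nu(x^0)$, counted up to its first exactly feasible iterate if there is one.

The bound holds for every objective, all matrices and all stepsizes in $(0,1]$.

**Proof**

The linearization of $x_le_j$ is $x_l(e_j+\nabla e_j^Td)+e_jd_l$. It follows that

$$\|e\|_\infty\|d\|_\infty\le(1+\|x\|_\infty)\,\ell(x,d).$$

The shortest solution $p$ of $e+\nabla e^Tp=0$ has norm $O(\nu)$, and $\ell(x,p)=\|e\|_\infty\|p\|_\infty$. Hence, on a closed ball $K$ about $\bar x$, some constant $C_1$ gives

$$\nu(x)\|d\|\le C_1\ell(x,d)\ \text{ for all }d,\qquad \mu(x)\le C_1\nu(x)^2.$$

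If $\nu>0$ and $\ell(x,d)=0$, then $d=0$, contradicting $\ell(x,0)=\nu$. This proves a).

At an infeasible point, (2.2) now gives $\|d\|\le C_1^2\omega\nu$. For $\nu$ below a threshold depending on $\omega$,

$$\nu(x+\lambda d)\le(1-\lambda)\nu+\lambda\omega C_1\nu^2+O(\lambda^2\|d\|^2)\le(1-\lambda/2)\nu.$$

Thus $\lambda\|d\|\le2C_1^2\omega\,[\nu(x)-\nu(x+\lambda d)]$. These bounds telescope. If $U$ is small, they also keep the iterates in $K$ by induction. ∎

In this setting the tolerance acts as a trust region with radius of order $\tau/\nu$. Under (2.2) that radius vanishes with the violation, however far the iterate is from optimality. Powell's device fares no better: at an infeasible point of (2.3), the equations $\xi h+\nabla h^Td=0$ force $d=0$.

We therefore study the ratio $\tau/\nu$. A *relative tolerance* is a nondecreasing function $\theta:(0,\infty)\to(0,1/8]$. Two conditions will matter:

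$$\text{(T1)}\quad \lim_{t\downarrow0}\frac{\theta(t)}{t^a}=\infty\ \text{ for every }a>0,\qquad\qquad \text{(T2)}\quad\int_0^1\frac{\theta(t)}{t}\,dt=\infty.$$

Constants satisfy both. So does a function equal to $1/\log(1/t)$ near zero, whereas $1/\log^2(1/t)$ satisfies only (T1).

Since multipliers need not exist at a solution, we measure optimality by

$$R(x,u)=\|\nabla f(x)+\nabla c(x)u\|^2+\sum_ju_j|c_j(x)|,\qquad u\ge0.$$

A feasible point $\bar x$ is *critical* if $R(x^l,u^l)\to0$ for some $x^l\to\bar x$ and $u^l\ge0$. This is the complementary approximate Kuhn-Tucker condition of Andreani, Martínez and Svaiter (2010). Every local minimizer is critical, and a critical point satisfying MFCQ is a Kuhn-Tucker point.

## 3. CONVERGENCE ESTIMATES WITHOUT A CONSTRAINT QUALIFICATION

We first record the facts needed from analytic geometry. Here *definable* means globally subanalytic.

**Lemma 3.1** (van den Dries (1986); van den Dries and Miller (1996))

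a) Semialgebraic sets are definable, as are restrictions to closed balls of functions analytic on $\mathbb R^n$. So is any set or function described in terms of definable ones by a first order formula.

b) A definable family of nonempty sets $S(s)$, $0<s<s_0$, has a definable selection.

c) A definable function $\gamma:(0,s_0)\to\mathbb R$ either vanishes for all small $s$, or has near zero a convergent Puiseux expansion with leading term $\gamma_0s^\sigma$, where $\gamma_0\ne0$ and $\sigma$ is rational.

In the second case of c), termwise differentiation gives

$$\text{(3.1)}\qquad s\gamma'(s)=(\sigma+o(1))\,\gamma(s).$$

Also, every bounded definable curve satisfies $\|s\,x'(s)\|=O(s^\alpha)$ for some $\alpha>0$.

The next lemma is an auxiliary curve selection argument, for which no novelty is claimed.

**Lemma 3.2**

For each closed ball $K$ there are $a\in(0,1/2]$ and $\bar r\in(0,1]$ with the following property. If $x\in K$ and $\nu(x)\le r\le\bar r$, then some $p$ satisfies

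$$\|p\|\le r^a,\qquad \ell(x,p)\le r^{1+a}.$$

**Proof**

If $\nu(x)=0$, take $p=0$. Otherwise put

$$\epsilon(x)=\min_p\max\{\|p\|,\ \ell(x,p)/\nu(x)\}\le1.$$

Let $E(s)$ be the supremum of $\epsilon$ over $\{x\in K:\nu(x)=s\}$, with $E(s)=0$ if that set is empty. This function is bounded and definable, so it has a limit at zero.

Suppose the limit is positive. Select a definable curve $x(s)\in K$ with $\nu(x(s))=s$ and $\epsilon(x(s))$ bounded away from zero. Set $p=-s\,x'(s)$, which tends to zero, and $\gamma_j(s)=c_j(x(s))\le s$. Then

$$c_j+\nabla c_j^Tp=\gamma_j-s\gamma_j'.$$

This vanishes if $\gamma_j\equiv0$. Otherwise it equals $(1-\sigma_j+o(1))\gamma_j$ by (3.1). If $\sigma_j\ge1$, it is $o(s)$. If $\sigma_j<1$, the bound $\gamma_j\le s$ forces $\gamma_j<0$, so it is negative. Hence $\ell(x(s),p)=o(s)$ and $\epsilon(x(s))\to0$, a contradiction.

Therefore $E(s)\to0$. By Lemma 3.1c), $E(s)\le s^a$ for some $a\in(0,1/2]$ and all small $s$. The claim follows from $\nu(x)\le r$. ∎

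The main estimate extends the gradient inequality of Łojasiewicz (1963) to the residual $R$. It holds uniformly over multipliers of any size.

**Theorem 3.1**

For each closed ball $K$ and each real $\bar f$, there are $b\in(1,2)$ and $\varepsilon>0$ such that

$$|f(x)-\bar f|^{\,b}\le R(x,u)$$

for all $u\ge0$ and all $x\in K$ with $|f(x)-\bar f|\le\varepsilon$.

**Proof**

The values of $|f-\bar f|$ on $K$ form a compact interval. The result is trivial unless this interval contains all small $s>0$. In that case define

$$H(s)=\inf\{R(x,u):x\in K,\ u\ge0,\ |f(x)-\bar f|=s\}.$$

Select a definable admissible pair $(x(s),u(s))$ whose residual $R(s)$ is at most $H(s)+s^2$. Put $\gamma_j(s)=c_j(x(s))$.

For small $s$ we have $f(x(s))-\bar f=\pm s$ with a fixed sign. Differentiating and multiplying by $s$ gives

$$\pm s=(\nabla f+\nabla c\,u)^T(s\,x')-\sum_ju_j\,s\gamma_j'.$$

By (3.1), $|s\gamma_j'|=O(|\gamma_j|)$. Hence, for some $C\ge1$ and $\alpha\in(0,1/2]$,

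$$s\le Cs^\alpha\sqrt{R(s)}+C\,R(s).$$

One of the two terms on the right is at least $s/2$. In either case $R(s)\ge s^{2-2\alpha}/(4C^2)$. Consequently, for small $s$,

$$H(s)\ge \frac{s^{2-2\alpha}}{4C^2}-s^2\ge s^{2-\alpha}.$$

Take $b=2-\alpha$. ∎

**Corollary 3.1**

The objective takes finitely many values on the critical points in any bounded set.

**Proof**

Choose $K$ with the bounded set in its interior. Passing to the limit in Theorem 3.1 shows that every $\bar f$ has a punctured neighborhood containing none of these values. The values are bounded, so there are finitely many. ∎

We now relate $R$ to the optimal value of the QP.

**Lemma 3.3**

Let $\theta$ be a relative tolerance satisfying (T1). Take $K,a,\bar r$ as in Lemma 3.2, and reduce $\bar r$ so that $\theta(r)\ge2r^a$ on $(0,\bar r]$. Let $x\in K$, $0<r\le\bar r$ and $\nu(x)\le r$.

Then $Q(x,B,\theta(r)r)$ is consistent. Suppose $(d,u)$ is either

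i) a Kuhn-Tucker pair of $Q(x,B,\theta(r)r)$, or

ii) a Kuhn-Tucker pair of $Q(x,B,0)$ with $\sum_ju_j\le r^{-1/2}$.

Set $A_0=\max_K\|\nabla f\|+\beta+3$ and $\Delta=A_0r^a-q(d)$. Then

$$\text{(3.2)}\qquad r^a\le\Delta,\qquad \|d\|^2\le4\beta\Delta,\qquad \theta(r)R(x,u)\le9\beta^3\Delta.$$

Moreover, $\|d\|$ has a bound independent of $x$, $r$ and $B$.

**Proof**

The vector $p$ of Lemma 3.2 has $\ell(x,p)\le\theta(r)r/2$, which proves consistency.

In both cases, with the appropriate $\tau$,

$$\nabla f+Bd+\nabla c\,u=0,\qquad u_j(c_j+\nabla c_j^Td-\tau)=0.$$

Multiplying the first equation by $d$ gives $\sum_ju_j(\tau-c_j)=-q(d)-\frac12d^TBd$. Since $c_j\le r$, we have $|c_j|\le2r-c_j$. Therefore

$$\text{(3.3)}\qquad \tfrac12d^TBd+\sum_ju_j|c_j|\le-q(d)+2r\sum_ju_j.$$

In case i), the same optimality conditions give

$$q(p)-q(d)=\sum_ju_j(\tau-c_j-\nabla c_j^Tp)+\tfrac12(d-p)^TB(d-p).$$

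Because $q(p)\le(A_0-3)r^a$, it follows that

$$\Delta\ge3r^a+\tfrac12\theta(r)\,r\sum_ju_j+\frac{\|d-p\|^2}{2\beta}.$$

This yields $r^a\le\Delta$ and $\|d\|^2\le2\|d-p\|^2+2r^{2a}\le4\beta\Delta$. With (3.3) it also yields

$$\sum_ju_j|c_j|\le\Delta+4\Delta/\theta(r)\le5\Delta/\theta(r).$$

In case ii), (3.3) and $r^{1/2}\le r^a$ give

$$\Delta\ge r^a+\frac{\|d\|^2}{2\beta}+\sum_ju_j|c_j|,$$

so the same three bounds hold.

In both cases $\|\nabla f+\nabla c\,u\|^2=\|Bd\|^2\le4\beta^3\Delta$, which completes (3.2). Finally, $\Delta\ge0$ implies $q(d)\le A_0$, and this bounds $d$ by (2.1). ∎

## 4. AN ALGORITHM FOR CHOOSING THE TOLERANCE AND THE STEPSIZE

The algorithm keeps a positive upper bound $r_i$ on the violation, in the spirit of the funnel of Gould and Toint (2010). Choose a relative tolerance $\theta$, a point $x^0$, and $r_0>0$ with $r_0\ge\nu(x^0)$. Iteration $i$ is as follows.

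a) Solve $Q(x^i,B^i,\theta(r_i)r_i)$ for $d^i$ and multipliers $u^i$.

b) Let $\lambda_i$ be the first of $1/2,1/4,\dots$ for which, omitting the index $i$,

$$\text{(4.1)}\qquad
\begin{aligned}
f(x+\lambda d)&\le f(x)+\lambda\,(q(d)+r),\\
\|c(x+\lambda d)-c(x)-\lambda\nabla c(x)^Td\|_\infty&\le\lambda r/8,\\
\lambda\|d\|&\le\sqrt r.
\end{aligned}$$

c) Set $x^{i+1}=x^i+\lambda_id^i$ and

$$r_{i+1}=\max\{\nu(x^{i+1}),\ (1-5\lambda_i/4)r_i,\ r_i/4\}.$$

We call this the *basic form*. The *fast form* makes two changes:

1) In a), it uses $Q(x^i,B^i,0)$ whenever that QP is consistent and has multipliers with $\sum_ju_j\le r_i^{-1/2}$. It then takes $u^i$ to be these multipliers.

2) In b), it tries $\lambda=1$ first.

Relaxing the QP when its multipliers become large is an idea from the elastic mode of Gill, Murray and Saunders (2002).

**Lemma 4.1**

In either form, let $L\ge1$ bound the Hessian norms of $f$ and the $c_j$ on the search segment. Then (4.1) holds whenever $4L\lambda\|d\|^2\le r$. Furthermore,

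$$\text{(4.2)}\qquad \max\{1-5\lambda_i/4,\ 1/4\}\,r_i\le r_{i+1}\le(1-3\lambda_i/4)\,r_i.$$

If there are only equality constraints and $r_0=\nu(x^0)>0$, the basic form has $r_i=\nu(x^i)$ for all $i$.

**Proof**

If $4L\lambda\|d\|^2\le r$, the Taylor remainders of $f$ and the $c_j$ are at most $L\lambda^2\|d\|^2/2\le\lambda r/8$. Also $\lambda^2\|d\|^2\le r$. This gives (4.1).

The tolerance is at most $r/8$, so an accepted step satisfies

$$c_j(x+\lambda d)\le(1-\lambda)r+\lambda r/8+\lambda r/8.$$

Together with step c), this proves (4.2).

For equality constraints, the same two estimates give $\|h(x+\lambda d)-(1-\lambda)h(x)\|_\infty\le\lambda r/4$. If $r=\nu(x)$ and $\lambda\le1/2$, then

$$\nu(x+\lambda d)\ge(1-5\lambda/4)r\ge r/4.$$

The last assertion follows by induction. ∎

**Theorem 4.1**

Let $\theta$ satisfy (T1) and (T2). Consider a run of either form in which every QP used is consistent and $\{x^i\}$, $\{d^i\}$ are bounded.

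a) We have $\nu(x^i)\to0$, the values $f(x^i)$ converge, and $\liminf_i R(x^i,u^i)=0$. In particular, some accumulation point is critical.

b) If $\theta$ is constant, then $\sum_i\|x^{i+1}-x^i\|<\infty$, and the whole sequence converges to a critical point.

**Proof**

If $r_i$ stayed away from zero, Lemma 4.1 would bound $\lambda_i$ away from zero, contradicting (4.2). Hence $r_i\to0$ and $\nu(x^i)\to0$.

By monotonicity of $\theta$ and (4.2),

$$\int_{r_{i+1}}^{r_i}\frac{\theta(t)}t\,dt\le\theta(r_i)\frac{r_i-r_{i+1}}{r_{i+1}}\le5\lambda_i\theta(r_i).$$

Condition (T2) therefore implies

$$\text{(4.3)}\qquad \sum_i\lambda_i\theta(r_i)=\infty.$$

Take a ball $K$ containing the iterates, with the constants of Lemma 3.3. Define

$$V_i=f(x^i)+Ar_i^a,\qquad A=\frac{4(A_0+1)}{3a}.$$

When $r_i\le\bar r$, the first test in (4.1) gives

$$f(x^{i+1})\le f(x^i)-\lambda_i\Delta_i+(A_0+1)\lambda_ir_i^a.$$

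From (4.2) and $(1-t)^a\le1-at$, we obtain $r_i^a-r_{i+1}^a\ge\frac34a\lambda_ir_i^a$. Thus

$$\text{(4.4)}\qquad V_i-V_{i+1}\ge\lambda_i\Delta_i>0\qquad\text{whenever }x^i\in K,\ r_i\le\bar r.$$

So $V_i$ eventually decreases to a limit $\bar f$, and $f(x^i)\to\bar f$. By (3.2) and (4.4), $\sum_i\lambda_i\theta(r_i)R(x^i,u^i)<\infty$. With (4.3), this proves a).

For b) we use the length argument of Łojasiewicz, as adapted to descent methods by Absil, Mahony and Andrews (2005). For large $i$, put $W_i=V_i-\bar f>0$. Theorem 3.1 and (3.2) give

$$W_i^b\le2|f(x^i)-\bar f|^b+2A^2r_i^a\le C\Delta_i,$$

where $C$ is independent of $i$ because $\theta$ is constant.

Let $\kappa=1-b/2>0$. Concavity, (4.4) and (3.2) yield

$$W_i^\kappa-W_{i+1}^\kappa\ge\kappa W_i^{-b/2}\lambda_i\Delta_i\ge\frac{\kappa}{\sqrt C}\,\lambda_i\sqrt{\Delta_i}\ge\frac{\kappa}{\sqrt{4\beta C}}\,\|x^{i+1}-x^i\|.$$

Summing proves finite length. The limit is critical by a). ∎

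**Remark 4.1**

Cuthrell and Biegler (1983, Remark 3.1) also require solvable QPs and bounded iterates and directions. Their rank assumption and MFCQ are absent here. By Lemma 3.3, consistency and bounded directions are automatic for a run that stays in $K$ and starts with $r_0\le\bar r$.

### Local Convergence

**Theorem 4.2**

Let $\theta$ satisfy (T1) and (T2), and let $x^*$ be a strict local minimizer of (1.1). If $\|x^0-x^*\|$ and $r_0$ are small enough, then in either form every QP used is consistent and $x^i\to x^*$. The thresholds depend on the matrices only through $\beta$.

**Proof**

Put $f^*=f(x^*)$. Choose a ball $K$ of radius $2\delta$ about $x^*$ in which $x^*$ is the only feasible point with $f\le f^*$. By compactness, there is $\eta>0$ such that

$$x\in K,\quad\nu(x)\le\eta,\quad f(x)\le f^*+\eta\quad\Longrightarrow\quad\|x-x^*\|\le\delta.$$

We may take $\eta\le\min\{\delta^2,\bar r,\varepsilon\}$, where $\varepsilon$ comes from Theorem 3.1 at the level $f^*$. Start so that $x^0\in K$, $r_0\le\eta$ and $V_0\le f^*+\eta$.

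Suppose these three properties hold at iteration $i$. Then $\|x^i-x^*\|\le\delta$. Lemma 3.3 gives a consistent QP and a uniformly bounded direction. The third test in (4.1) limits the step length to $\delta$, so $x^{i+1}\in K$. By (4.2) and (4.4), the other two properties also persist.

Theorem 4.1 therefore applies. All accumulation points are feasible and lie in $K$, so $\lim f(x^i)\ge f^*$. Since also $f(x^i)\le f^*+\eta$, Theorem 3.1 gives

$$|f(x^i)-f^*|^b\le R(x^i,u^i)$$

for large $i$. The right side has lower limit zero, so $f(x^i)\to f^*$. Hence every accumulation point equals $x^*$. ∎

The fast form also recovers ordinary full SQP steps at regular limits.

**Theorem 4.3**

Under the assumptions of Theorem 4.1, suppose the fast form converges to a point $x^*$ satisfying MFCQ. Then it uses the unrelaxed QP for all large $i$. If also

$$\|x^i+d^i-x^*\|=o(\|x^i-x^*\|),$$

then $\lambda_i=1$ for all large $i$, and convergence is Q-superlinear.

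**Proof**

A small multiple of the MFCQ direction satisfies the linearized equations at $x^*$, and satisfies the linearized inequalities strictly. Since $\nabla h(x^*)$ has full rank, a small correction makes it feasible for $Q(x^i,B^i,0)$ when $i$ is large. These QPs therefore have bounded solutions.

Their multipliers for $g$ and $h$ are also bounded. Otherwise, normalizing the optimality conditions would give a nonzero pair $(u,v)$ with

$$u\ge0,\qquad\nabla g(x^*)u+\nabla h(x^*)v=0,\qquad u^Tg(x^*)=0,$$

contrary to MFCQ. Splitting the equality multipliers into positive and negative parts gives bounded multipliers for $c$. Since $r_i^{-1/2}\to\infty$, the first assertion follows.

Write $\rho_i=\|x^i-x^*\|$. For large $i$ we have $\rho_{i+1}\le(1-0.9\lambda_i)\rho_i$. If $\lambda\le1/2$, then

$$(1-0.9\lambda)^2\le1-1.35\lambda\le(1-5\lambda/4)(1-\lambda/10).$$

If $\lambda_i=1$, then $\rho_{i+1}^2\le\rho_i^2/100$ and $r_{i+1}=r_i/4$. In both cases (4.2) gives

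$$\rho_{i+1}^2/r_{i+1}\le(1-\lambda_i/10)\,\rho_i^2/r_i.$$

By (4.3), $\sum_i\lambda_i=\infty$, so $\rho_i^2=o(r_i)$. Hence $\|d^i\|^2=o(r_i)$, and Lemma 4.1 shows that the full step is eventually accepted. ∎

## 5. EXAMPLES AND LOWER BOUNDS

Part A gives one example for each of the two tolerance conditions. Part B derives the exact criterion and its cost in speed.

### A. Illustrations of Insufficient Tolerances

**i) False convergence**

Write $x=(z,y)$ and consider

$$\text{(5.1)}\qquad \min\ \tfrac12z^2+\tfrac12(y-1)^2\quad\text{s.t.}\quad y=0,\quad zy=0,\quad y^2=0.$$

This is a strictly convex quadratic program with the products (2.3) appended. Its solution is the origin, which is also its only critical point. Indeed, if $v$ denotes the multiplier of $zy$, criticality requires $z+vy\to0$ and $vzy\to0$, and hence $z\to0$.

Let $0\le z\le1$ and $0<y\le1/2$. With $w=y+d_2$, the relaxed constraints are

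$$|w|\le\tau,\qquad|zw+yd_1|\le\tau,\qquad|2yw-y^2|\le\tau.$$

The middle expression can always be made zero by choosing $d_1$. Thus

$$\nu=y,\qquad\mu=\frac{y^2}{1+2y}>0.$$

For $\mu\le\tau\le y$, every feasible direction satisfies

$$\text{(5.2)}\qquad d_1\ge-(1+z)\tau/y,\qquad d_2\le\tau-y.$$

Conversely, every direction with $d_2=\tau-y$ and $-(1+z)\tau/y\le d_1\le0$ is feasible.

**Theorem 5.1**

Let $\theta$ be any positive nondecreasing function with $\int_0^1\theta(t)\,dt/t<\infty$. Let $0<z_0<1$, and take $y_0>0$ so small that

$$\text{(5.3)}\qquad 4\int_0^{2y_0}\frac{\theta(t)}t\,dt+\beta\,(2\theta(y_0)+y_0)<\frac{z_0}2.$$

Consider any run on (5.1) with matrices satisfying (2.1), stepsizes in $(0,1]$, and

$$\mu(x^i)\le\tau_i\le\theta(\nu(x^i))\,\nu(x^i).$$

Then every iterate is infeasible, and the run converges to a point with $z\ge z_0/2$.

**Proof**

We show by induction that $0<y_i\le y_0$ and $z_0/2\le z_i\le z_0$. Note that (5.3) gives $y_0<1/2$ and $\theta(y_0)<1/4$.

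At such an iterate, let $d$ be the feasible direction with equality in both parts of (5.2). Then

$$\|B^id\|\le\beta(2\theta(y_0)+y_0)<z_0/2.$$

Since $\nabla f=(z_i,y_i-1)$, the first component of $\nabla f+B^id$ is positive and the second is negative. By (5.2), $(\nabla f+B^id)^T(d'-d)\ge0$ for every feasible $d'$. Thus $d$ solves the QP, and

$$y_{i+1}=(1-\lambda_i)y_i+\lambda_i\tau_i,\qquad z_{i+1}=z_i-\lambda_i(1+z_i)\tau_i/y_i.$$

In particular,

$$0<y_{i+1}\le(1-\lambda_i/2)y_i,\qquad0\le z_i-z_{i+1}\le2\lambda_i\theta(y_i).$$

Put $T_j=\lambda_0+\dots+\lambda_{j-1}$. For $j\le i$ and $T\in[T_j,T_{j+1}]$, we have $y_j\le y_0e^{-T_j/2}\le2y_0e^{-T/2}$. Hence

$$z_0-z_{i+1}\le2\int_0^\infty\theta(2y_0e^{-T/2})\,dT=4\int_0^{2y_0}\frac{\theta(t)}t\,dt<\frac{z_0}2.$$

This completes the induction. Both coordinates are monotone, so the run converges. ∎

**Corollary 5.1**

For every $\omega\ge1$, the rule (2.2) fails to solve (5.1) from each point of the open wedge

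$$0<22\beta\omega\,y_0<z_0<1,$$

for all matrices satisfying (2.1) and all stepsizes in $(0,1]$.

**Proof**

Since $\omega\mu\le\omega y^2$, apply Theorem 5.1 with $\theta(t)=\omega t$. The left side of (5.3) is at most $11\beta\omega y_0$. ∎

Much larger tolerances fail as well. Since $\mu\le y^2$, Theorem 5.1 also applies, for small $y_0$, to $\tau=\mu^s$ with $1/2<s<1$, and even to $\tau=\sqrt\mu/\log^2(1/\mu)$.

**ii) Inconsistent subproblems**

For an integer $N\ge1$, consider the constraints

$$\text{(5.4)}\qquad y^N=0,\qquad y^{N+1}=0$$

in one variable. The origin is the only feasible point, so it is a strict local minimizer of any objective.

For $0<y<1$ we have $\nu=y^N$. With $d=-sy$, the two linearizations are $y^N(1-Ns)$ and $y^{N+1}(1-(N+1)s)$. The identity

$$(N+1)(1-Ns)-N(1-(N+1)s)=1$$

shows that consistency requires $1\le(2N+1)\tau/y^{N+1}$. Equivalently,

$$\text{(5.5)}\qquad \tau\ge\frac{\nu^{1+1/N}}{2N+1}.$$

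### B. The Exact Condition and the Attainable Rate

**Theorem 5.2**

Let $\theta$ be a relative tolerance. Consider SQP with $\tau_i=\theta(\nu(x^i))\nu(x^i)$, interpreted as zero at feasible points. The following are equivalent.

a) Conditions (T1) and (T2) hold.

b) Every strict local minimizer of every analytic equality constrained problem has a neighborhood with this property: from each infeasible point in it, with $B^i=I$, some stepsizes in $(0,1]$ give consistent QPs and convergence to that minimizer.

When a) holds, the basic line search of Section 4 supplies these stepsizes. It does so for all matrices satisfying (2.1), in a neighborhood depending on $\beta$.

**Proof**

Assume a), and run the basic form with $r_0=\nu(x^0)$. Lemma 4.1 shows that it uses exactly the stated tolerance. Theorem 4.2 then gives b) and the final assertion.

Now assume b). Applying it to (5.4) and using (5.5), we obtain $\theta(t)\ge t^{1/N}/(2N+1)$ for all small $t$. Since $N$ is arbitrary, (T1) holds.

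If (T2) failed, then $\theta(t)\to0$ as $t\downarrow0$, and infeasible points satisfying (5.3) would lie arbitrarily close to the solution of (5.1). Theorem 5.1 would contradict b). ∎

A tolerance satisfying (T2) also limits the rate on (5.1).

**Theorem 5.3**

Let $\theta$ be a relative tolerance satisfying (T2). Consider a run on (5.1) with consistent QPs, $B^i=I$, $\tau_i=\theta(y_i)y_i$, $0\le z_0\le1$ and $0<y_0\le1/2$. For any stepsizes in $(0,1]$ and any $\epsilon>0$,

$$\|x^i\|\ge i^{-(1+\epsilon)i}\qquad\text{for infinitely many }i.$$

In particular, the R-order cannot exceed one.

The exponent is sharp on this problem. If $\theta(t)=1/\log(1/t)$ near zero and $y_0$ is small, full steps give $\|x^i\|=i^{-(1+o(1))i}$.

**Proof**

By (5.2) and the feasibility statement following it, the QP solution is

$$d_1=-\min\{z,(1+z)\theta(y)\},\qquad d_2=\theta(y)y-y.$$

The stated region is therefore invariant, and $\theta(y_i)y_i\le y_{i+1}\le y_i$. We may assume $y_i\to0$, since the lower bound is otherwise immediate.

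Condition (T2) says that $\int^\infty\theta(e^{-s})\,ds=\infty$. Thus $\theta(e^{-s})\ge1/(s\log^2s)$ for arbitrarily large $s$. For such an $s$, let $i$ be the first index with $y_i<e^{-s}$. Monotonicity of $\theta$ gives

$$e^{-s}>y_i\ge y_0\,(s\log^2s)^{-i}.$$

It follows that $i\ge(s+\log y_0)/\log(s\log^2s)$, and so $\log(s\log^2s)\le(1+o(1))\log i$. Substituting this into the lower bound on $y_i$ proves the first assertion.

For sharpness, the QPs are consistent because $\theta(y)\ge y$ for small $y$. The numbers $s_i=\log(1/y_i)$ satisfy $s_{i+1}=s_i+\log s_i$. This gives first $i\le s_i=O(i^2)$, then $s_i=O(i\log i)$, and finally $s_i\sim i\log i$.

Hence $\sum_i\theta(y_i)=\sum_i1/s_i=\infty$. Since $z_{i+1}\le\max\{0,z_i-\theta(y_i)\}$, we have $z_i=0$ eventually. From then on $\|x^i\|=e^{-s_i}$. ∎

## Conclusions

The least linearized infeasibility is too small a scale for the constraint tolerance. With redundant constraints it can be quadratic in the violation, and any fixed multiple of it can stop the iterates short of the solution whatever line search is used. For analytic equality constrained problems, (T1) and (T2) identify exactly which relative tolerances permit local convergence at all strict local minimizers.

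A constant relative tolerance gives more. Under the consistency and boundedness assumptions of Theorem 4.1, the whole sequence converges to a critical point, with inequalities allowed and no constraint qualification.

Without a qualification, that limit need not be a Kuhn-Tucker point. We have not proved convergence of the whole sequence for vanishing $\theta$, except near strict local minimizers. The line search may also take steps as short as a multiple of $r_i$, and no claim is made about its practical efficiency.
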